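# Chained Equations Can Collapse: Exact Nonparametric MICE Fails on Data Missing Completely at Random

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple imputation by chained equations (MICE) is among the most widely used treatments of missing data. Its population version was recently shown to converge under regularity conditions on the conditionals that the iteration produces. We ask whether a density bounded above and below, together with a benign missingness mechanism, is already enough. It is not. We construct such a density on $[0,1]^4$, with an arbitrarily small fraction of rows missing two entries completely at random, for which exact MICE fails from its default initialization. Every weak limit point of the imputed laws gives positive mass to a fixed Lebesgue-null set. The proof treats MICE as an approximate iterative proportional fitting procedure. We also show that loss of uniform integrability is the only obstruction, and that MICE converges when each row misses at most one entry.

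## 1 Introduction

Incomplete records are routine in surveys, clinical studies and sensor data. The usual remedy is MICE (Raghunathan et al., 2001; van Buuren & Groothuis-Oudshoorn, 2011). It visits the variables in turn, learns each one given the others from the rows where it is observed, and redraws its missing values. The training rows contain earlier imputations, so the algorithm learns from its own output.

Known difficulties of MICE come from misspecified or incompatible models, and flexible learners are meant to remove them. Their ideal limit is *population MICE*, in which every conditional is learned exactly. Under missingness at random (MAR), the true law is a fixed point of this iteration (Näf et al., 2024). Zou & Näf (2027) prove convergence under regularity conditions on the imputed conditionals. Such conditions concern the trajectory of the algorithm, and one would like to deduce them from standard assumptions on the data.

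We take the pairing of imputation with approximate iterative proportional fitting (IPF) from Chen et al. (2023). They regard an inexact projection as an exact one for a perturbed marginal, which preserves the product form of the iterates. Our counterexample has a loosely similar structure. Where imputed rows outnumber complete rows, MICE is nearly a product-form rescaling driven by one marginal. Knowing that marginal up to a small error lets us follow the iteration for all time. Our contributions are:

- We show that exact MICE can fail for a density bounded above and below, under missingness completely at random (MCAR), with the default initialization and visiting order (Theorem 1).
- We show that, for such densities, convergence is equivalent to uniform integrability of the iterates, and that failure requires rows with at least two missing entries (Theorem 2).

## 2 Related Work

**Chained equations.** Liu et al. (2014), Hughes et al. (2014) and Zhu & Raghunathan (2015) study parametric conditionals. The closest work is the nonparametric convergence theorem of Zou & Näf (2027). Theorem 1 shows that hypotheses on the imputed conditionals cannot be replaced by two-sided density bounds and MCAR. To our knowledge, no such counterexample was known. Consistent estimators under general MAR exist by other methods (Chérief-Abdellatif & Näf, 2026; Zou et al., 2026).

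**Entropy methods and IPF.** Telescoping entropy arguments for IPF go back to Csiszár (1975), and Chen et al. (2023) adapt them to approximate projections. Yu et al. (2025) interpret iterative imputation as reducing the mutual information between data and mask. Theorem 2 uses that functional. Classical IPF is known to empty cells when the initial table has zeros (see Brossard & Leuridan, 2016). Our density has no zeros, and the complete rows take over their role. The widely separated scales in our construction are an instance of the gliding hump method. The proofs use no theorem from these works.

## 3 Preliminaries

### 3.1 Population MICE

Let $X\in[0,1]^d$ have density $p$, and let $M\subset\{1,\dots,d\}$ be its set of missing coordinates. Put $\rho_m(x)=\mathbb P(M=m\mid X=x)$ and $\pi_\star(x,m)=p(x)\rho_m(x)$. A state $\pi$ is the joint density of a completed row and its mask. Updating coordinate $j$ gives

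$$\pi'(x,m)=\begin{cases}\pi(x_{-j},m)\,\pi(x_j\mid x_{-j},\,j\notin M),&j\in m,\\ \pi(x,m),&j\notin m.\end{cases}\tag{1}$$

MICE applies (1) cyclically for $j=1,\dots,d$, producing $\pi_0,\pi_1,\dots$. The *default initialization* draws each missing entry independently from the observed law of its variable.

### 3.2 Iterative Proportional Fitting

An IPF step replaces one marginal of a joint law and keeps the conditional. It therefore multiplies the density by a function of one block of variables. For $d=2$, if every row misses exactly one entry, (1) is IPF. Complete rows add a perturbation.

## 4 Provably Non-Convergent Chained Equations

### 4.1 From MICE to Approximate IPF

Let $G$ be a countable product of finite cyclic groups, let $\mathbb T=\mathbb R/\mathbb Z$, and give $\mathcal Y=G\times\mathbb T$ its uniform measure. We call the $\mathbb T$-component of a point its *address*. A random *type* $\xi$ determines two densities $p_1,p_2$ on $\mathcal Y$.

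Let $X_1,X_3$ be independent and uniform on $[0,1]$. The number $X_1+X_3 \bmod 1$ encodes $\xi$ and independent uniform shifts $g_0\in G$ and $\alpha_1,\alpha_2\in\mathbb T$. Given these, draw $y_1\sim p_1$ and $y_2\sim p_2$ independently and set

$$X_2=y_1+(g_0,\alpha_1),\qquad X_4=y_2+(-g_0,\alpha_2).$$

All encodings, including that of $\mathcal Y$ by $[0,1]$, use successive subdivision of intervals. Each finite-valued component is thus a step function. The density of $X$ is $p_1(y_1)p_2(y_2)$, and its one-dimensional marginals are uniform.

The mask is independent of $X$. It equals $\{1,3\}$ or $\{2,4\}$ with probability $w$ each, and is empty otherwise. Put $\omega=w/(1-2w)$.

Write $p_1p_2h_k$ for the density of the rows with mask $\{2,4\}$ after $k$ of their updates. The default initialization is $h_0=1/(p_1p_2)$. By shift invariance, $h_k$ depends only on $(\xi,y_1,y_2)$. Likewise, $\mathbb E_p[h_k\mid X_2,X_4]$ depends only on the sum $t$ of the two $G$-components. We call it the *load* $L_k(t)$. Explicitly,

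$$\nu(t)L_k(t)=\mathbb E_\xi\int (p_1p_2h_k)\big((g,\alpha),(t-g,\alpha')\big)\,dg\,d\alpha\,d\alpha',\tag{2}$$

where $\nu$ is the same integral with $h_k$ replaced by $1$.

Updating either $X_1$ or $X_3$ redraws their sum. The rows with mask $\{1,3\}$ then have density $p_1p_2(1+\omega h_k)/(1+\omega L_k)$. This is the IPF projection of the training law onto the true marginal of $(X_2,X_4)$. Pooling these rows with the complete ones gives the next update:

$$h_{k+1}=c\,W_k,\qquad W_k=1+\theta_k+\gamma_kh_k,\qquad c=\frac{\langle h_k\rangle}{\langle W_k\rangle},\tag{3}$$

$$\theta_k=\frac{\omega}{1+\omega L_k},\qquad \gamma_k=\omega\theta_k .$$

Here $\langle\cdot\rangle$ averages over $y_1\sim p_1$ for even $k$, and over $y_2\sim p_2$ for odd $k$. Where $h_k$ is large, (3) is the rescaling $h\mapsto c\gamma_kh$ with a small relative error.

### 4.2 Convergence Analysis

We now address the following question.

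> *Does exact MICE recover every density that is bounded above and below?*

**Assumption 1 (Bounded density).** $0<\inf p\le\sup p<\infty$.

**Assumption 2 (MAR with complete rows).** Each $\rho_m$ depends only on the coordinates outside $m$, and $\rho_\emptyset\ge\delta>0$.

*Remark.* In Section 4.1, one sweep with the true conditionals would impute every row perfectly. Any failure there is caused by retraining on imputed values.

The construction has three ingredients. First, imputations are trapped for a long time in a rectangle $B\times B'$ if both sides have tiny probability under $p_1$ and $p_2$. Second, the factor $\gamma_k$ moves trapped mass towards smaller load. It can carry the mass into a much smaller rectangle before the first one leaks. Third, we move the types in small batches, so that each batch refills the positions it vacates. The batch in transit is only a small error in the marginal $L_k$, and the slope that drives the motion survives. Repeating the move indefinitely gives the main result.

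**Theorem 1 (Collapse).** *For every sufficiently small $w>0$ there are a density $p$ on $[0,1]^4$ with $0<\inf p\le\sup p\le2$, a compact Lebesgue-null set $Z$, and $c_0>0$ with the following property. Let the mask be independent of $X$ and equal $\emptyset,\{1,3\},\{2,4\}$ with probabilities $1-2w,w,w$. Run population MICE from the default initialization. Then every weak limit point of the laws of the completed row gives mass at least $c_0$ to $Z$.*

The proof is in Appendix B.1. In particular, no subsequence converges weakly to $p$, and none converges in total variation to any law. The next result shows that concentration of mass and a second missing entry are both necessary.

**Theorem 2 (The only obstruction).** *Under Assumptions 1 and 2, start MICE from any imputation with a density. Then $\pi_k\to\pi_\star$ in total variation if and only if $(\pi_k)$ is uniformly integrable. Convergence always holds if $|M|\le1$ almost surely.*

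## 5 Conclusion

Exact conditionals, two-sided density bounds and MCAR do not make chained equations converge. The smallest number of missing entries per row that permits failure is two. The example concerns the population iteration, has a discontinuous density, and evolves on very long time scales. Whether a smooth density can collapse remains open.

## References

- Brossard, J. and Leuridan, C. Iterated proportional fitting procedure and infinite products of stochastic matrices. arXiv:1606.09126, 2016.
- Chen, Y., Deng, W., Fang, S., Li, F., et al. Provably convergent Schrödinger bridge with applications to probabilistic time series imputation. *ICML*, 2023.
- Chérief-Abdellatif, B.-E. and Näf, J. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449, 2026.
- Csiszár, I. I-divergence geometry of probability distributions and minimization problems. *Ann. Probab.*, 1975.
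- Hughes, R. A., et al. Joint modelling rationale for chained equations. *BMC Med. Res. Methodol.*, 2014.
- Liu, J., Gelman, A., Hill, J., Su, Y.-S., and Kropko, J. On the stationary distribution of iterative imputations. *Biometrika*, 2014.
- Näf, J., Scornet, E., and Josse, J. What is a good imputation under MAR missingness? arXiv:2403.19196, 2024.
- Raghunathan, T. E., et al. A multivariate technique for multiply imputing missing values using a sequence of regression models. *Survey Methodology*, 2001.
- van Buuren, S. and Groothuis-Oudshoorn, K. mice: Multivariate imputation by chained equations in R. *J. Stat. Softw.*, 2011.
- Yu, J., Ying, Q., Wang, L., Jiang, Z., and Liu, S. Missing data imputation by reducing mutual information with rectified flows. *NeurIPS*, 2025.
- Zhu, J. and Raghunathan, T. E. Convergence properties of a sequential regression multiple imputation algorithm. *JASA*, 2015.
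- Zou, Y., Hu, H., Kremling, G., and Näf, J. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.
- Zou, Y. and Näf, J. A missing guarantee for MICE: population-level convergence with nonparametric conditionals. arXiv:2612.49031, 2027.

# Supplementary Material

Appendix A constructs the density. Appendix B analyzes the iteration and proves both theorems.

## A Construction

### A.1 Scales

We choose, in this order, a large even integer $N$, a small $\zeta>0$, any sufficiently small $\omega>0$, and a large integer $T_0$. The symbol $o(1)$ denotes a quantity that these choices make smaller than any prescribed absolute constant, uniformly in all indices, times and types. Constants written $C$ or $O(\cdot)$ are absolute.

For $j\ge3$ put

$$N_j=N^{4^j},\qquad \epsilon_j=N_j^{-1/2},\qquad \Delta_j=\epsilon_j/N_j .$$

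Then $\sum_j\epsilon_j=o(1)$ and $\epsilon_{j+1}=o(\Delta_j)$. Let $G=\prod_{j\ge3}(N_j^{-1}\mathbb Z/\mathbb Z)$, and call its components *digits*. An *$r$-cylinder* fixes the digits up to $r$. It has measure $1/\Gamma_r$, where $\Gamma_r=N_3\cdots N_r$.

For $n\ge1$ put $K_n=N_{n+5}$ and $S_n=T_{n-1}^{K_n+3}$, where

$$T_1=S_1,\qquad T_2=S_2,\qquad T_n=\lfloor e^{S_{n-2}}\rfloor\quad(n\ge3).$$

Whenever the indices are defined,

$$T_0^{K_n}\le S_n\le T_n\le e^{T_{n-2}},\qquad S_n\le e^{T_{n-3}^2}\le T_n/2.\tag{4}$$

Indeed, $T_2$ is a fixed power of $T_0$. For $n\ge3$, induction gives $\log T_n\le S_{n-2}\le T_{n-2}$ and $\log S_n\le(K_n+3)T_{n-3}\le T_{n-3}^2$. Consequently, **every fixed power of $N_{n+20}/(\zeta\omega)$ is $o(T_n)$**, for all $n\ge0$. We use this without further mention.

### A.2 Types

Let $|u|\in[0,\frac12]$ be the distance from $u\in\mathbb T$ to $0$. For a value $u$ of digit $j$, let $u^-$ be its neighbour closer to $0$, chosen arbitrarily at $0$ and $\frac12$. The function

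$$\mu_j(u)=1+\epsilon_j(|u|-\tfrac14)$$

is a probability density for that digit.

Choose a smooth function $\chi_j$ of $|u|$ with values in $[0,1]$ and $|\chi_j''|\le C4^j$. It vanishes within $2^{-j-5}$ of $\{0,\frac12\}$ and equals $1$ at distance at least $2^{-j-4}$ from that set. Call $u$ *central* if this distance is at least $2^{-j-3}$. Then $\chi_j=1$ at central values and their neighbours, and non-central values have $\mu_j$-probability at most $2^{-j}$.

A type consists of the following independent variables:

- digits $U_j$ (uniform) and $V_j\sim\mu_j$, and coins $\Theta_j$ uniform on $[0,1)$, for $j\ge3$;
- *classes* $s_n$ uniform on $\{1,\dots,K_n\}$, for $n\ge1$.

Put $\lambda_n=T_{n-1}^{2+s_n}$. For $n\ge2$ define $t^n\in G$ by

$$t^n_j=\begin{cases}V_j^-,&j\le n,\\ V_j,&n<j\le n+3,\\ U_j,&j>n+3.\end{cases}$$

Set $z_1=0$ and $z_n=t^n-z_{n-1}$. For $n\ge3$,

$$z_n-z_{n-2}=t^n-t^{n-1}\ \text{ is supported on digits $n$ and $n+3$.}\tag{5}$$

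### A.3 Boxes and Densities

Partition $\mathbb T$ into arcs $J_0,J_1,\dots$ with $|J_1|=|J_2|=\frac18$ and $|J_n|=e^{-T_{n-1}^3/2}$ for $n\ge3$. Put $\zeta_*=e^{-T_2/20}$.

Every type owns boxes $1$ and $2$. It owns box $n\ge3$ if $V_3,\dots,V_{n-1}$ are central and $\Theta_n<\chi_n(V_n)$. It then owns all earlier boxes as well. With probability at least $\frac34$, a type owns every box.

Box $n$ is the $(n+5)$-cylinder containing $z_n$, times an initial subarc of $J_n$. Odd boxes belong to the coordinate $y_1$, and even boxes to $y_2$. The corresponding density $p_i$ is constant on box $n$ and gives it probability $e^{-\lambda_n}$.

- For $n\le2$, the subarc is all of $J_n$. The density on the box then lies in $[\zeta_*,\zeta]$.
- For $n\ge3$, the density is $\zeta_*$. The subarc then has length $\Gamma_{n+5}e^{-\lambda_n}/\zeta_*\le|J_n|$.

For $n\ge1$, on the remainder of $G\times J_n$, let $p_i$ be the constant that makes $p_i(G\times J_n)=\zeta|J_n|$. This constant lies in $[\zeta,2\zeta]$. On $G\times J_0$, let $p_i$ be the normalizing constant. Thus $\zeta_*^2\le p_1p_2\le2$.

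The product of boxes $1$ and $2$ has volume $v=1/(64\Gamma_6\Gamma_7)$.

## B Analysis of the Iteration

**Notations.** For $2\le n\le\infty$, *Model $n$* is the recursion (2)–(3), started from the same function $h_0$, with two changes.

1. In all averages, $p_i$ is conditioned on the address lying in $J_0\cup\dots\cup J_n$. The function $h_k$ remains defined at the other points, which carry no weight.
2. In $\theta_k$, the number $\omega L_k$ is capped at $1/100$.

We will show that Model $\infty$ never reaches the cap, so that it is MICE.

A *line* is obtained by fixing one coordinate of $(y_1,y_2)$, called its *base*. Its *own steps* are those that average along it, and the others are its *cross steps*. Two consecutive steps form a *sweep*. The *mass* of a line is the average $\Lambda$ of $h$ along it.

For each type, the overall average of $h_k$ is conserved. It is at most $1$, because the deleted addresses have less $p_i$-probability than uniform measure. Since $\omega^2/1.01\le\gamma\le\omega^2$,

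$$\frac{\Lambda}{2+\omega^2\Lambda}\le c\le\min(\Lambda,\,1.01\,\omega^{-2}).\tag{6}$$

We record three consequences.

- **(F1)** In a cross step, the multipliers $c$ met by a line have average at most $1$.
- **(F2)** $h_{k+1}\le4\omega^{-2}+2h_k$. Hence $h_k\le e^{2\max(k,T_2)}$.
- **(F3)** If $\Lambda\ge10^3\omega^{-2}$, an own step gives $h_{k+1}\ge\max(1,e^{-1/50}h_k)$.

A line is *light* if $\Lambda\le1/(8\omega^2)$ at an own step. It is *quiet* if $h\le13$ on it just after its latest own step.

**Lemma 1.** *(i) Suppose $h\le45$ on a line after an own step. After the next step, $h\le4\omega^{-2}$ and $\Lambda\le2$. After the following step, $h\le12$. In particular, quiet lines stay quiet.*

*(ii) A line that is light at time $k$ stays light and satisfies $h_{k+r}\le C(2^{-r}h_k+\omega^{-2})$ pointwise. It is quiet, with the bound $12$, by time $k+2\log_+\sup h_k+6$. This is at most $6k$ if $k\ge T_2$.*

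*Proof.* (i) In the cross step $W\le2$, so (6) and (F1) give the first two bounds. In the own step $W\le6$ and $c\le2$.

(ii) The own step gives $h'\le\Lambda(2+\omega^2h)$. By (6) and (F1), the mass after the cross step is at most

$$2+2\omega^2\Lambda+2\omega^2\Lambda^2\le3+\Lambda/4,$$

so the line stays light. Over the same sweep, (F2) sends $y=\omega^2h$ to at most $4.5+y/4$. This gives the pointwise bound. After $r$ sweeps with $4^r\ge\sup h_k$, we have $\Lambda\le5$ and $y\le7$. The next own step gives $h\le45$, and (i) applies. ∎

**Lemma 2.** *In Model $n<\infty$, the load depends only on digits up to $n+3$. For each type, $h_k$ takes the same values on all lines based in any one box $i\ge n-2$.*

*Proof.* Among boxes up to $n$, digit $j>n+3$ of the centre is $0$ for odd boxes and $U_j$ for even boxes. Translating $y_2$ in these digits therefore amounts to translating the uniform variables $U_j$. Induction on $k$ gives the first claim.

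Two points of box $i\ge n-2$ agree in all digits up to $n+3$. Their lines have the same $h_0$, the same $\theta_k$ and the same cross multipliers. This gives the second claim. ∎

We may therefore speak of *line $i$*, and of the values $h(i,j)$ and $\gamma(i,j)$ on the *cell* formed by two such boxes of opposite parity. The order of $i,j$ is immaterial. For $j\le n$, let $\eta_j\in[e^{-\lambda_j},2e^{-\lambda_j}]$ be the weight of box $j$ in Model $n$. For $i,j\le n$, the mass of the cell is $\eta_i\eta_jh(i,j)$.

We prove the following statement by induction on $n\ge2$.

**Statement $\mathcal P_n$.** *In Model $n$ at time $T_n$:*

1. *Every line is quiet with the bound $12$, except lines $i\ge n-1$ of types owning box $n$.*
2. *For those types, the mass $v_n$ of cell $(n-1,n)$ satisfies $|v_2-v|\le\sqrt\omega$ if $n=2$, and $|v_n-v_{n-1}|\le1/T_{n-3}$ if $n\ge3$.*
3. *For every owned box $i>n$, we have $\eta_jh(i,j)\ge T_n$, where $j\in\{n-1,n\}$ has parity opposite to $i$.*

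Item 2, at all levels up to $n$, implies $v_n=(1+o(1))v$. Item 3 keeps the lines of later boxes from becoming light before they are needed.

**Proposition 1.** *$\mathcal P_2$ holds, and $L_k\le2\Gamma_5$ in Model 2.*

*Proof.* The load bound follows from Lemma 2, $\nu\ge\frac12$ and $\int\nu L_k\le1$.

A line based outside the boxes has mass at most $2+2/\zeta$ at its first own step, so it is light. Since $h_0\le e^{T_2/10}$, Lemma 1 gives item 1.

Lemma 1 also bounds the total mass on lines $1$ and $2$ outside cell $(1,2)$ by $C(2^{-k}+\eta_1\omega^{-2})$. Let $a_k$ be the mass of that cell. On either line,

$$c=\frac{\Lambda}{\langle1+\theta\rangle+\tilde\gamma\Lambda},$$

where $\tilde\gamma$ is the $h$-weighted mean of $\gamma$ and $\Lambda\ge a_k/\eta_1$. The relative oscillation of $\gamma$ is at most $2\omega\Gamma_5$. Hence

$$|a_{k+1}-a_k|\le C\omega\Gamma_52^{-k}+C\eta_1\omega^{-2}.$$

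Sum this using $T_2\le e^{T_0}$, $\eta_1\le2e^{-T_0^3}$ and $a_0=v+O(e^{-T_2^3/2})$. We obtain item 2.

The quantities in item 3 start above $ve^{T_2/20}$. By (F3) and induction, each step reduces them by a factor no smaller than $e^{-1/50}$. They therefore end above $T_2$. ∎

Now let $n\ge3$, assume the earlier statements, and work in Model $n$ during $[T_{n-1},T_n]$. Put

$$T=T_{n-1},\qquad k_1=T+\lceil\log T\rceil,\qquad \Xi=T^{1/4},\qquad \kappa_l=\omega v\Delta_l .$$

Lemma 6 below transfers $\mathcal P_{n-1}$ to Model $n$. The lines of item 1 are quiet, the masses change by $O(e^{-T^2})$, and item 3 holds with the bound $T/2$.

A type without box $n-1$ has only quiet lines. A type with box $n-1$ is a *mover* if it owns box $n$, and a *stayer* otherwise. Let $a$ and $b$ be the masses of its cells $(n-2,n-1)$ and $(n,n-1)$, with $b=0$ for stayers.

The *gap condition* at time $k$ is

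$$0.9\,\kappa_l\le\log\frac{\gamma_k(i,j)}{\gamma_k(l-2,j)}\le1.1\,\kappa_l.\tag{7}$$

It is required for $l=n+1,n+2$, and also for $l=n$ if $k\le S_n$. It covers every type and all its boxes $i\ge l$ and $j\ge n-2$, where $i$ has the parity of $l$ and $j$ has the opposite parity.

**Lemma 3 (The gap enforces a schedule).** *Suppose (7) holds at all times in $[k_1,k)$. Up to time $k$, we have $a+b\le2v$ and the following, where masses are given up to an error of $1/T_{n-3}$.*

*(a) A stayer has $a=v_{n-1}$ until time $e^{\lambda_{n-2}/2}$. From time $e^{2\lambda_{n-2}}$ on, all its lines are quiet and $a=0$.*

*(b) A mover has $(a,b)=(v_{n-1},0)$ until time $\lambda_n/4$. From time $\lambda_n\sqrt T$ on, line $n-2$ is quiet and $(a,b)=(0,v_{n-1})$.*

*If $k=T_n$, item 3 of $\mathcal P_n$ also holds.*

*Proof.* **One update.** Call an owned box $j\in\{n-2,n-1,n\}$ *active* until its line is quiet. For line $i$, let $A_i=\sum_j\eta_jh(i,j)$, summed over the active boxes it meets. Let $\bar\gamma_i$ be the mean of $\gamma(i,j)$ with these summands as weights.

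At an own step, all other weighted points of the line have $h\le13$, since their crossing lines are quiet and were just updated. Thus

$$c=\frac{A_i+r}{\bar\gamma_iA_i+r'},\qquad 0\le r\le13,\quad 1\le r'\le2 .$$

Every cell of the line therefore satisfies

$$\Big(1-\frac{3}{\omega^2A_i}\Big)\frac{\gamma(i,j)}{\bar\gamma_i}h(i,j)\le h'(i,j)\le\frac{\gamma(i,j)}{\bar\gamma_i}h(i,j)+\frac3{\omega^2}.\tag{8}$$

Call a factor $1+o(\kappa_{n+2})$ *negligible*. The correction on the left of (8) is negligible if $A_i\ge\Xi/2$. The one on the right is negligible if $h(i,j)\ge\Xi/2$.

By (8), an own step changes $A_i$ by at most $3\omega^{-2}$. So each step changes $a+b$ by at most $C\eta_{n-2}\omega^{-2}$. Once line $n-2$ is quiet, this improves to $C\eta_{n-1}\omega^{-2}$.

**Stayers.** The first claim in (a) follows from this bound. While line $n-2$ is not light, (6) gives $c\ge1/(17\omega^2)$. Its own step puts mass at least $c/2$ outside box $n-1$, so $A_{n-2}$ falls by at least $c/2-13\ge2$. By (8), the cross step adds at most $3\eta_{n-1}\omega^{-2}\le1$.

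Initially $A_{n-2}\le e^{\lambda_{n-2}}$, so the line is light within about that many sweeps. Lemma 1 makes it quiet. Line $n-1$ then has mass at most $13$ at its own step and becomes quiet too. This proves (a), and $a\le2v$ throughout.

**Movers.** By (F2), $b\le2e^{-\lambda_n/2}$ until time $\lambda_n/4$. By (4), $a+b$ stays within $o(1/T_{n-3})$ of $v_{n-1}$ until $S_n$. By (F3), the quantities in item 3 of $\mathcal P_{n-1}$ still exceed $\Xi^2$ at time $k_1$. One of them is $A_n=b/\eta_n$.

We claim that $A_n\ge\Xi$ from then on. Consider a sweep beginning with the own step of line $n-1$. If $b\le a$, then (7) with $l=n$ and (8) show that $A_n$ increases over the sweep. If $b>a$, then $A_n\ge v/(4\eta_n)\ge\Xi^2$, and (F3) suffices.

While $A_{n-2}>1$, (7) and (8) multiply $A_n/A_{n-2}$ by at least $e^{\kappa_n/2}$ per sweep. This ratio starts above $\eta_{n-2}$ and stays below $1/\eta_n$. So $A_{n-2}\le1$ by time $k_1+C\lambda_n/\kappa_n$, and line $n-2$ is light at its next own step. It is quiet by time $\lambda_n\sqrt T\le S_n$, so (7) with $l=n$ was available throughout. The later change in $b$ is at most $CT_n\eta_{n-1}\omega^{-2}=o(1/T_{n-3})$. This proves (b).

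**Later boxes with the parity of $n$.** Let $i\ge n+2$. The own step of line $i$ reduces $A_i=\eta_{n-1}h(i,n-1)$ by at most a negligible factor. Since $\bar\gamma_{n-1}\le\gamma(n,n-1)$, its cross step multiplies $A_i$ by at least $e^{0.8\kappa_{n+2}}$. Thus $A_i$ grows by at least $e^{\kappa_{n+2}/2}$ per sweep.

**Later boxes with the parity of $n-1$.** Let $i\ge n+1$, and put

$$P=\eta_{n-2}h(i,n-2),\qquad Q=\eta_nh(i,n),\qquad q=\frac{h(i,n)}{h(n-1,n)},\qquad \kappa=\kappa_{n+1}.$$

We must show that $Q$ becomes large before line $n-2$ turns light. Let $k_*$ be the first time from $k_1$ on at which $Q\ge\Xi$. We claim that $P\ge\Xi^2/2$ and $b\le v/4$ during $[k_1,k_*)$.

While these bounds hold, $\bar\gamma_i/\gamma(i,n-2)$ is negligible, and $\bar\gamma_{n-1}\ge\gamma(n-1,n-2)$. Up to negligible factors, the own step of lines $i$ and $n-1$ does not decrease $P$, and it multiplies $q$ by at least

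$$\frac{\gamma(i,n)}{\gamma(n-1,n)}\cdot\frac{\gamma(n-1,n-2)}{\gamma(i,n-2)}\ge e^{-0.2\kappa}.$$

The other step multiplies both $P$ and $q$ by at least $e^{0.9\kappa}$, again up to negligible factors. So both grow by at least $e^{\kappa/2}$ per sweep.

By (F2) and (F3), $q\ge e^{-2k_1}$ at time $k_1$. Hence $q\ge1$ from time $T^2$ until $k_*$. Before $T^2\le\lambda_n/4$, we already know that $b$ is tiny. Afterwards, $b\le\eta_{n-1}Q\le\eta_{n-1}\Xi=o(v)$. Induction on time proves the claim.

In particular, $A_{n-2}>1$ before $k_*$, so $k_*\le S_n$. At all later times $\bar\gamma_i\le\gamma(i,n)$. This follows from (7) with $l=n$ while box $n-2$ is active, and is an equality afterwards. So from $k_*$ on, $Q$ loses a negligible factor in own steps and gains at least $e^{0.8\kappa}$ in cross steps.

For both parities, exponential growth continues for at least $T_n/2$ steps. This gives item 3. ∎

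**Lemma 4 (The schedule sustains the gap).** *Suppose $a+b\le2v$ and conclusions (a), (b) of Lemma 3 hold up to time $k$. Then $L_k\le14$. If $k\ge k_1$, then (7) holds at time $k$.*

*Proof.* **The trapped mass.** Let $H$ be the contribution of cells $(n-2,n-1)$ and $(n,n-1)$ to (2). Put $\bar v=v_{n-4}$ if $n\ge6$, and $\bar v=v$ otherwise. Then $v_{n-1}-\bar v=o(v\Delta_{n+2})$.

The number $\bar v$ depends only on the type's boxes up to $n-4$. Hence $\bar v$, ownership of box $n-1$, and $\tau=(V_3^-,\dots,V_{n-1}^-)$ are jointly independent of

$$V_n,\dots,V_{n+3},\ U_{n+3},\ \Theta_n,\ s_{n-2},\ s_n .$$

Let $\ell$ be the density of $\tau$, weighted by $\bar v$ and by ownership of box $n-1$. The map $u\mapsto u^-$ is injective where $\chi_j>0$. Therefore $\ell\le(1+o(1))v$ everywhere, and $\ell=(1+o(1))v$ at the value of $\tau$ of any mover.

The windows $[\lambda_n/4,\lambda_n\sqrt T]$ of different mover classes are disjoint and precede $S_n$. The windows $[e^{\lambda_{n-2}/2},e^{2\lambda_{n-2}}]$ of different stayer classes are disjoint and lie between $S_n$ and $T_n$. So at most one class is in transit. It contributes $O(v/K_{n-2})=o(v\Delta_{n+2})$ to $H$.

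Let $\sigma$ and $\sigma'$ be the fractions of mover and stayer classes whose windows have ended. Regard $\Phi=\mu_n\chi_n$ as a function of $|u|$, extended by zero, and put $\Phi^+(u)=\Phi(|u|+1/N_n)$. The independence above gives, uniformly in $t$,

$$H(t)=\ell(t_{<n})\,\beta(t)\,\mu_{n+1}(t_{n+1})\,\mu_{n+2}(t_{n+2})+o(v\Delta_{n+2}),\tag{9}$$

$$\beta(t)=(1-\sigma)\Phi(t_n)+\sigma\Phi^+(t_n)\mu_{n+3}(t_{n+3})+(1-\sigma')(\mu_n-\Phi)(t_n).$$

We have $0\le\beta\le1+o(1)$. Moreover, $\beta=1+o(1)$ when $t_n\in\{u,u^-\}$ for a central $u$.

Until $S_n$ we have $\sigma'=0$, so

$$\beta=\mu_n+\sigma(\Phi^+-\Phi)+O(\epsilon_{n+3}).$$

Between neighbouring values of digit $n$, the middle term changes by $O(4^nN_n^{-2})=o(\Delta_n)$.

Let $\mathcal E_l$ be the set of $e\in G$ whose digits below $l$ vanish and whose digit $l$ is $\pm1/N_l$. For each $l$ allowed in (7), formula (9) gives

$$|H(t+e)-H(t)|\le(1+o(1))v\Delta_l\qquad(t\in G,\ e\in\mathcal E_l).\tag{10}$$

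Now take $t=z_{l-2}+z_j$ and $e=z_i-z_{l-2}$, with the indices of (7). By (5), we have $e\in\mathcal E_l$, $t_{<n}=\tau$, $t_l=V_l$ and $(t+e)_l=V_l^-$. If $l>n$, then $V_n$ is central and $t_n\in\{V_n,V_n^-\}$. Hence

$$H(t)-H(t+e)=(1+o(1))v\Delta_l.\tag{11}$$

**The remaining mass.** Call a point *old* if its address lies in $J_0$ or in some $J_r$ with $r\le n-6$. Lines based at old points are quiet. At such points, $p_i$ is invariant under $\mathcal E_l$.

Let $R$ and $\nu_0$ be the contributions to $\nu L$ and $\nu$ of pairs of old points. Then $\nu_0=1+O(\zeta)$ is invariant under $\mathcal E_l$, and $R\le13\nu_0$.

For each fixed $g$, the other addresses have weight

$$O\Big(\zeta\sum_{r\ge\max(1,n-5)}|J_r|\Big)=o(v\Delta_{n+2}).$$

For $n\le7$ this uses the choice of $\zeta$. Where both lines are quiet, $h\le13$. Where exactly one is quiet, $h\le4\omega^{-2}$, and these pairs contribute $O(e^{-T_{n-3}^3}\omega^{-2})$. Thus

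$$L=(R+H)/\nu_0+o(v\Delta_{n+2}).\tag{12}$$

In particular, $L\le14$.

Fix $l$. Let $D_k$ be the supremum difference of $h_k$ between two just-updated parallel lines, over all types and all pairs of old bases differing by an element of $\mathcal E_l$. Translating the base in (2) gives

$$|R_k(t+e)-R_k(t)|\le\nu_0(t)D_k .$$

By (10) and (12), the increments of $L_k$ under $\mathcal E_l$ are at most $D_k+2v\Delta_l$. Lemma 5 now gives

$$D_{k+2}\le C\omega\,(D_k+D_{k+1}+v\Delta_l).$$

Since $D_k\le13$, it follows that $D_k\le Ce^{-(k-T)}+C\omega v\Delta_l$. This is $o(v\Delta_l)$ for $k\ge k_1$. So (11) holds with $L$ in place of $H$. As $\gamma=\omega^2/(1+\omega L)$ and $L\le14$, we obtain (7). ∎

**Proposition 2.** *$\mathcal P_n$ holds for every $n\ge2$. For $n\ge3$, in Model $n$ during $[T_{n-1},T_n]$, we have $L_k\le14$, and every mover has $a+b\ge\frac34v$.*

*Proof.* Proposition 1 starts the induction on $n$. Up to time $k_1$, the hypothesis of Lemma 3 is empty. Afterwards, Lemmas 3 and 4 extend (7) one step at a time. At time $T_n$, Lemmas 1 and 3 give $\mathcal P_n$. The bound on $a+b$ was established in the proof of Lemma 3. ∎

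### B.1 Proof of Theorem 1

By Propositions 1 and 2 and Lemma 6, the load in Model $\infty$ never exceeds $2\Gamma_5+15$. The cap is therefore inactive, and Model $\infty$ is MICE.

By (5), the odd centres $z_i$ converge digitwise to some $z_\infty$. Let $F_r\subset[0,1]^4$ be the event that the $G$-component of $y_1$ lies in the $r$-cylinder of $z_\infty$. It depends on finitely many finite-valued components. So it is a finite union of polytopes, of total volume $1/\Gamma_r$. The set $Z=\bigcap_r\overline{F_r}$ is thus compact and null.

All odd boxes with index at least $r$ lie in this cylinder. A type owning every box is a mover at every stage. By Proposition 2 and Lemma 6, such a type has imputed mass at least $v/2$ in $F_r$ at all times $k\ge T_{r+2}$. These types have probability at least $\frac34$.

Hence, for every $r$, the completed row eventually lies in $F_r$ with probability at least $c_0=3wv/8$. By the portmanteau theorem, every weak limit point gives mass at least $c_0$ to each of the decreasing closed sets $\overline{F_r}$. It therefore gives mass at least $c_0$ to $Z$. ∎

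### B.2 Proof of Theorem 2

Convergence in $L^1$ implies uniform integrability. Conversely, assume uniform integrability or $|M|\le1$.

Write $\pi_k(x,m)=p(x)f_m(x)$ and $f=\sum_mf_m\ge\delta$, suppressing $k$. Expectations and $L^1$ norms refer to $p$. Let $\mathbb E_j$ condition on $x_{-j}$, and let $\mathbb E_m$ condition on the coordinates outside $m$. Observed entries are preserved, so $\mathbb E_mf_m=\rho_m$.

Let $M^j$ equal $M$ if $j\in M$, and a fixed symbol otherwise. The update of coordinate $j$ preserves the entropy $\mathsf H(M\mid X,M^j)$ and turns $\mathsf H(M^j\mid X)$ into $\mathsf H(M^j\mid X_{-j})$. It therefore raises $\mathsf H(M\mid X)\le d\log2$ by $I(X_j;M^j\mid X_{-j})$. These increments telescope, so they tend to zero.

Put $u=\sum_{m\not\ni j}f_m\ge\delta$. Pinsker's inequality gives, along the updates of $j$,

$$\sum_{m\ni j}\Big\|f_m-\frac{\mathbb E_jf_m}{\mathbb E_jf}f\Big\|+\Big\|u-\frac{\mathbb E_ju}{\mathbb E_jf}f\Big\|\to0.\tag{13}$$

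So $r=\mathbb E_j|u/\mathbb E_ju-f/\mathbb E_jf|\le2$ has mean tending to zero. The update replaces $f_m$ by $(\mathbb E_jf_m)\,u/\mathbb E_ju$. The norm of this change is at most $\mathbb E[r\,\mathbb E_jf_m]$ plus a term of (13). It tends to zero by uniform integrability, or because $\mathbb E_jf_m=\rho_m\le1$ when $m=\{j\}$.

Consecutive iterates thus become close. Along the whole sequence, for each $j\in m$, there are functions $\psi_{m,j}\in[0,1]$ not depending on $x_j$ with $\|f_m-\psi_{m,j}f\|\to0$.

We next find functions $\psi_m\in[0,1]$ of the observed coordinates with

$$\|f_m-\psi_mf\|\to0.\tag{14}$$

For $|m|\le1$ this is immediate. Otherwise, let $\psi_m$ be the Lebesgue average of $f_m/f$ over the coordinates in $m$. The one-coordinate averages are contractions in Lebesgue $L^1$, so Assumption 1 and $f\ge\delta$ give $\|f_m/f-\psi_m\|\to0$. Uniform integrability yields (14).

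Summing (14) gives $\sum_m\psi_m\to1$ in $L^1$. Applying $\mathbb E_m$ and dividing by $\mathbb E_mf\ge\delta$ gives $\|\psi_m-\rho_m/\mathbb E_mf\|\to0$. Since $\sum_m\mathbb E[\rho_m\mathbb E_mf]=1$,

$$\sum_m\mathbb E\Big[\rho_m\Big(\mathbb E_mf+\frac1{\mathbb E_mf}-2\Big)\Big]\to0 .$$

Every term is nonnegative. The term $m=\emptyset$ gives $\mathbb E[(f-1)^2/f]\to0$, so $\|f-1\|\to0$ by Cauchy–Schwarz. Then (14) gives $f_m\to\rho_m$ in $L^1$. ∎

### B.3 Auxiliary Results

**Lemma 5 (Parallel quiet lines).** *Suppose $h$ differs by at most $D$ between two parallel quiet lines after an own step. Suppose their loads differ by at most $x$ during the next two steps. After those steps, $h$ differs by at most $80\omega(x+D)$.*

*Proof.* The values of $\theta$ differ by at most $\omega^2x$, and those of $\gamma$ by at most $\omega^3x$.

In the cross step, corresponding points share their multiplier, and $W$ differs by at most $2\omega^2(x+D)$. By (F1) and (6), the masses then differ by at most $2\omega^2(x+D)$, and $h$ differs by at most $4(x+D)$.

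In the own step $h\le4\omega^{-2}$, so $W$ differs by at most $5\omega(x+D)$. The claim follows from $h'=\Lambda W/\langle W\rangle$, with $\Lambda\le2$ and $1\le W\le6$. ∎

**Lemma 6 (Truncation).** *For $2\le n<n'\le\infty$ and $k\le T_n$, the functions $h_k$ and $L_k$ of Models $n$ and $n'$ differ uniformly by at most $e^{-T_n^2}$.*

*Proof.* For each fixed $g$, the weights of the two models differ by at most $Ce^{-T_n^3/2}$ in $L^1(d\alpha)$.

A step consists of a bounded number of averages, sums, products and quotients, together with a Lipschitz cap. All denominators are at least $\frac12$, and $h\le e^{2T_n}$ by (F2). The uniform differences $d_k$ of $h_k$ therefore satisfy

$$d_0=0,\qquad d_{k+1}\le e^{CT_n}\big(d_k+e^{-T_n^3/2}\big).$$

The right side also bounds the difference of the loads $L_k$. Both differences are thus at most $e^{CT_n^2-T_n^3/2}\le e^{-T_n^2}$. ∎
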